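# On the Gradient Complexity of Private Non-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many gradient evaluations a differentially private algorithm needs when the losses are Lipschitz but neither smooth nor convex. For $L$-Lipschitz losses on $\mathbb R^d$ with initial suboptimality $\Delta$, we show that a $(\gamma,\alpha)$-Goldstein stationary point can be found with
$$\tilde O\Big(\frac{\Delta L^2}{\gamma\alpha^3}+\frac{\Delta L\sqrt d}{\gamma\alpha^2}\Big)$$
gradients. The first term is the optimal non-private rate, so privacy costs only logarithmic factors in running time until $d$ reaches $L^2/\alpha^2$. The usual method of adding noise to minibatch gradients instead multiplies the first term by $\sqrt d$. Our algorithm sees the data only through a private oracle, and all of its iterates can be released. It uses a reweighted binary tree mechanism that coincides with a volume preserving Hamiltonian dynamics, which lets us control the noise by an entropy inequality.

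We then prove a matching lower bound for every $(\epsilon,\delta)$-private optimizer, with no private oracle assumption, whenever $\Delta/(\gamma\alpha)$ is at most $\min\{L^2/\alpha^2,d\}$ up to logarithmic factors. The proof forces the optimizer through many consecutive fingerprinting tests, using a fingerprinting lemma in hyperbolic space that needs no accuracy assumption.

## 1 Introduction

Differential privacy (DP) is routinely applied to losses that are neither convex nor smooth, such as those of ReLU networks. Given $L$-Lipschitz losses $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, the standard tractable goal is a *$(\gamma,\alpha)$-stationary point* of $\mathcal L=\frac1n\sum_i\ell_i$. This is a point for which some convex combination of gradients within distance $\gamma$ has norm at most $\alpha$ [Gol77, ZLJ+20]. In this introduction we take $L$, the initial suboptimality $\Delta$ and the privacy parameter $\epsilon$ to be constants, and we omit logarithms.

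Without privacy, Cutkosky, Mehta and Orabona [CMO23] showed that the optimal number of stochastic gradients is $1/(\gamma\alpha^3)$. The private problem was introduced by Zhang, Tran and Cutkosky [ZTC24], whose bounds were improved by Kornowski, Liu and Talwar [KLT25]. One can also feed the method of [CMO23] with noisy minibatch gradients, as in DP-SGD. Batches of size $m$ have variance about $1+d/m^2$, so the resulting bound is $(m+d/m)/(\gamma\alpha^3)$, which is smallest at $m=\sqrt d$.

| Method | Losses accessed in one pass |
|---|---|
| [ZTC24] | $d/(\gamma\alpha^3)+d^{3/2}/(\gamma\alpha^2)$ |
| [KLT25] | $\sqrt d/(\gamma\alpha^3)+d/(\gamma\alpha^2)$ |
| [CMO23] with noisy minibatches | $\sqrt d/(\gamma\alpha^3)$ |
| This paper, one gradient per loss | $1/(\gamma\alpha^3)+\sqrt d/(\gamma\alpha^2)$ |

**The running time cost of privacy.** Menart and Nikolov [MN25] initiated the study of oracle lower bounds under central DP. They distinguish *private oracle* methods, which receive only private messages about batches of gradients, from general *private optimizers*, for which only the output must be private. For non-smooth convex losses in high dimension, they argue that a private oracle multiplies the running time by $\sqrt d$. For general private optimizers, their bound comes from one mean estimation problem, and its privacy term is $\sqrt d/\alpha$.

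Their work raises two questions for general Lipschitz losses. Must privacy multiply the running time by $\sqrt d$? Can an optimizer that hides its internal state be faster than every private oracle method? We answer both in the negative, in the parameter range given below, by identifying the gradient complexity.

### 1.1 Results

**Upper bound, private oracle.** We give a one pass algorithm for the population loss that is $\rho$-zCDP and uses
$$\tilde O\Big(\frac1{\gamma\alpha^3}+\frac{\sqrt d}{\gamma\alpha^2\sqrt\rho}\Big)$$
samples and gradients (Theorem 1). This improves both terms of the one pass bound of [KLT25] by $\sqrt d$. At constant $\rho$, it improves on noisy minibatches by $\min\{\sqrt d,1/\alpha\}$.

For the empirical loss, the same algorithm is $(\epsilon,\delta)$-DP once $n\ge\tilde\Omega\big(1/\alpha^2+\sqrt d/(\epsilon\gamma^{1/2}\alpha^{3/2})\big)$. Its running time then does not depend on $\epsilon$ (Theorem 2).

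**Lower bound, private optimizer.** Both terms are necessary for every private optimizer (Theorem 3). More data helps by at most a logarithmic factor in $n$.

**Corollary** (informal). *Suppose $\operatorname{polylog}(d)\le1/(\gamma\alpha)\le\min\{1/\alpha^2,\ d/\operatorname{polylog}(nd/\alpha)\}$, $\delta\le1/(100n)$, and $n$ is as above. Then the gradient complexity of finding a $(\gamma,\alpha)$-stationary point under $(\epsilon,\delta)$-DP is*
$$\tilde\Theta\Big(\frac1{\gamma\alpha^3}+\frac{\sqrt d}{\gamma\alpha^2}\Big),$$
*and it is attained by a private oracle method.*

The upper bound holds in every dimension and for every $\gamma$. We do not prove tightness outside the stated range.

### 1.2 Techniques

The binary tree mechanism releases running sums of gradients with very little noise. However, it reuses each noise vector over many steps, so later gradients depend on the noise. For a non-smooth loss this dependence can be arbitrary, and the noise might keep pushing the iterate uphill.

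We weight the levels of the tree so that the algorithm becomes a mechanical system. Each node is a momentum variable, initialized with that node's noise. The iterate moves along the sum of the active momenta, and each gradient is subtracted from all of them. This system nearly conserves energy, and it preserves volume exactly. Together these facts bound how far the momenta can grow on average. The change in the momentum at a root is proportional to the sum of the gradients below it, so it certifies stationarity.

For the lower bound we arrange about $1/(\gamma\alpha)$ stages in sequence. Each stage is a funnel whose position is known to the records only approximately. A point at the end of the funnel either correlates with some record or reveals the key to the next stage. A non-private optimizer can stop at a point of the first kind. A private optimizer cannot, so it must produce an uncorrelated point in every stage.

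The correlations in question have size $1/\sqrt d$, while the loss must be smooth at a nearly constant scale. We reconcile these scales by building the funnel in hyperbolic space, where moving outward by $\log d$ magnifies angles by about $d$. We embed this space by a random map whose law is invariant under isometries. The optimizer therefore has no reference point other than the records it has seen.

### 1.3 Related work

Tree aggregation is due to [DNPR10, CSS11]. It has been used in private optimization in [KMS+21, ABG+23, ZTC24, KLT25], among others. The last three apply it to gradient differences of a smooth or smoothed loss. Our exponentially distributed step is the random scaling of Zhang and Cutkosky [ZC24]. Volume preserving updates with refreshed momenta come from Hamiltonian Monte Carlo [DKPR87], and the change of variables in Lemma 2 is the one behind Jarzynski's equality [Jar97].

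Sequential hard instances underlie the non-private lower bounds of [CDHS20, ACD+23]; see [Kor26] for Goldstein stationarity with exact gradients. Valleys surrounded by a backward slope go back to [HPV89, Vav93]. Our tracing argument follows the fingerprinting method [BUV14, DSS+15], and we dilute the informative records as in [BST14, MN25]. Fingerprinting also gives query lower bounds for private marginals [BFGM25]. Negative curvature was used for lower bounds in geodesically convex optimization in [HM21, CB22]. None of our proofs relies on a result of [MN25].

## 2 Preliminaries

**Notation.** Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithms of the problem parameters. For $U$ uniform on the unit sphere of $\mathbb R^k$, $\|e\|\le1$ and $s\ge0$, we use the standard bound
$$\Pr[\langle U,e\rangle\ge s]\le \exp(-ks^2/2).\tag{1}$$

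**Differential privacy.** Two datasets are neighbors if they differ in one loss. An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. It is $\rho$-zCDP if the Rényi divergence of each order $q>1$ between these laws is at most $\rho q$. We use three facts.

- **(P1)** Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [BS16].
- **(P2)** Let $\epsilon\le1$ and $n\ge2N$. Running an $(\epsilon,\delta)$-DP algorithm on $N$ records drawn with replacement from $n$ records is $(6\epsilon N/n,\ 4e^{6\epsilon N/n}\delta N/n)$-DP [BNSV15, Lemma 4.14].
- **(P3)** An adaptive composition of $T$ algorithms, each $(\epsilon,\delta)$-DP, is $(\epsilon\sqrt{2T\log(1/\delta')}+T\epsilon(e^\epsilon-1),\ T\delta+\delta')$-DP [DRV10].

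**First order optimization.** A query $(w,i)$ returns $\ell_i(w)$ and a vector of norm at most $L$, measurable in $w$, that equals $\nabla\ell_i(w)$ wherever this exists. A point $w$ is $(\gamma,\alpha)$-stationary if the convex hull of the Clarke subgradients of $\mathcal L$ over $\{w':\|w'-w\|\le\gamma\}$ contains a vector of norm at most $\alpha$. In the population problem, $\mathcal L=\mathbb E_{\ell\sim\mathcal D}\,\ell$ and the dataset is drawn from $\mathcal D^n$.

Following [MN25], a private oracle method submits batches of queries, each batch chosen non-adaptively, and receives only a zCDP function of the answers to each batch.

**Runtime characterization.** An instance is *valid* if its losses are $L$-Lipschitz and $\mathcal L(0)-\inf\mathcal L\le\Delta$. An optimizer is *accurate* if, on every valid instance, it returns a $(\gamma,\alpha)$-stationary point with probability at least $2/3$. Its running time is the worst case, over valid instances, of its expected number of queries. We assume $\alpha\le L$ and $\gamma\alpha\le\Delta$, since otherwise the origin is stationary.

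## 3 Non-convex optimization with private oracles

**Theorem 1.** *For every $\rho>0$, there is a choice of $J$ for which Algorithm 1 is accurate for the population problem and its whole sequence of iterates is $\rho$-zCDP. It uses*
$$\tilde O\Big(\frac{\Delta L^2}{\gamma\alpha^3}+\frac{\Delta L\sqrt d}{\gamma\alpha^2\sqrt\rho}\Big)$$
*samples, and one gradient of each.*

**Theorem 2.** *Let $\epsilon,\delta\in(0,1]$. There is a threshold*
$$n_0=\tilde O\Big(\frac{L^2}{\alpha^2}+\frac{L\sqrt{d\Delta}}{\epsilon\gamma^{1/2}\alpha^{3/2}}\Big)$$
*and a choice of $J$ such that, for $n\ge n_0$, Algorithm 1 run on the empirical distribution is accurate and $(\epsilon,\delta)$-DP. Its running time is $\tilde O\big(\frac{\Delta L^2}{\gamma\alpha^3}+\frac{\Delta L\sqrt d}{\gamma\alpha^2}\big)$.*

For an integer $J\ge1$, put $N=2^J$, $h=J+1$, and
$$T=\Big\lceil\frac{3600h^2\Delta}{\gamma\alpha}\Big\rceil,\qquad \eta=\frac{\gamma}{h^2N^2\alpha},\qquad \sigma=\frac{\gamma}{30h^2N\sqrt d}.$$
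For each $j=0,\dots,J$, divide $[TN]$ into consecutive intervals of length $2^j$, called the *blocks of level $j$*. Blocks of level $J$ are *phases*. A block $a$ of level $j<J$ is the left or right half of a block of level $j+1$, and we write $a^-$ for the other half.

> **Algorithm 1.** *Descent with a tree of momenta.*
>
> Draw $w_0\sim\mathcal N(0,\sigma^2I)$. For $t=1,\dots,TN$:
>
> 1. For each block $a$ that begins at $t$, draw $Z_a\sim\mathcal N(0,\sigma^2I)$. If $a$ has level $j<J$ and is a right half, set $Y_a=Z_a-(J-j)\,\eta\sum_{t'\in a^-}g_{t'}$. Otherwise set $Y_a=Z_a$.
> 2. Let $p_t=\sum_{a\ni t}Y_a$. Draw $s_t\sim\mathrm{Exp}(1)$ and set $w_t=w_{t-1}+s_tp_t$.
> 3. Draw a fresh loss from $\mathcal D$ and let $g_t$ be its gradient at $w_t$.
>
> Output the last iterate of a uniformly random phase.

The gradients enter only through the messages $Y_a$. Each message concerns a batch whose query points are already known when the message is needed. Thus Algorithm 1 is a private oracle method, with batch sizes $1,2,4,\dots,N/2$. An oracle that cannot store gradients recomputes each one at most $J$ times.

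### 3.1 Proof of Theorems 1 and 2

We first show that the algorithm is accurate whenever
$$N\ge900\,hL^2/\alpha^2.\tag{2}$$

**An equivalent dynamics.** Give each block a register $V_a$, initially $Z_a$. At step $t$, perform
$$w\leftarrow w+s_t\sum_{a\ni t}V_a,\qquad\text{then}\qquad V_a\leftarrow V_a-\eta g_t\quad\text{for all }a\ni t.\tag{3}$$
This produces the same iterates as Algorithm 1. To see this, let $t'<t$ lie in one phase, and let the smallest block containing both have level $j+1$. Then $g_{t'}$ has been subtracted from exactly $J-j$ of the registers used at time $t$. In $p_t$, it appears only in the message of level $j$, with the same weight $J-j$.

The final value of register $a$ is
$$Z_a'=Z_a-\eta G_a,\qquad G_a=\sum_{t\in a}g_t.$$
Define
$$r_a=\frac{\mathbb E\|Z'_a\|^2}{d\sigma^2},\qquad r_*=\frac{\mathbb E\|w_{TN}\|^2}{d\sigma^2}.$$

Fix the step lengths and the sampled losses. Each update in (3) adds to some coordinates of $(w,(V_a)_a)$ a measurable function of the other coordinates. It is therefore a bijection that preserves Lebesgue measure.

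In particular, $w_t$ and $(w_{t-1},p_t)$ have densities. By the theorems of Rademacher and Fubini, we may ignore points of non-differentiability. The conditional mean of $g_t$, given everything that precedes its loss, is then $\nabla\mathcal L(w_t)$.

**Bounding the energy.**

**Lemma 1.** *Under (2), $\sum_a(r_a-1)\le2T$.*

*Proof.* Let $H=\mathcal L(w)+\frac1{2\eta}\sum_a\|V_a\|^2$. Exactly $h$ blocks contain $t$, so step $t$ changes $H$ by
$$\mathcal L(w_t)-\mathcal L(w_{t-1})-\langle g_t,p_t\rangle+\tfrac12h\eta\|g_t\|^2.$$
For Lipschitz $f$ and $s\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb E[f(s)-f(0)]=\mathbb Ef'(s)$. Apply this to $f(s)=\mathcal L(w_{t-1}+sp_t)$. The first three terms then have total expectation zero.

We also have $\mathbb E\mathcal L(w_0)-\inf\mathcal L\le\Delta+L\sigma\sqrt d\le2\Delta$. Summing over $t$ gives
$$\frac{d\sigma^2}{\eta}\sum_a(r_a-1)\le4\Delta+TNh\eta L^2.$$
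Here $d\sigma^2/\eta=\gamma\alpha/(900h^2)$. This is at least $4\Delta/T$ by the choice of $T$, and at least $Nh\eta L^2$ by (2). ∎

Lemma 1 alone says little about the $T$ phases. There are about $2TN$ blocks, and a small deficit in each short block could offset a large excess in the long ones. Volume preservation rules this out.

**Bounding the entropy.**

**Lemma 2.** *Under (2), $\sum_a\log r_a\ge-\log r_*\ge-T$.*

*Proof.* Let $X=(w_0,(Z_a)_a)$, with density $\phi$, and let $X'=(w_{TN},(Z'_a)_a)$. Let $\phi'$ be the centered product Gaussian density whose coordinates have variances $r_*\sigma^2$ and $r_a\sigma^2$, respectively.

Given the step lengths and losses, the map $X\mapsto X'$ preserves Lebesgue measure. Hence $\mathbb E[\phi'(X')/\phi(X)]=\int\phi'=1$. Jensen's inequality yields
$$0\ge\mathbb E\log\phi'(X')-\mathbb E\log\phi(X)=-\frac d2\Big(\log r_*+\sum_a\log r_a\Big).$$

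For the second inequality, the register description gives
$$(\mathbb E\|p_t\|^2)^{1/2}\le h(\sigma\sqrt d+N\eta L)=h\sigma\sqrt d\,(1+30L/\alpha).$$
Since $\mathbb Es_t^2=2$, we obtain $\sqrt{r_*}\le1+\sqrt2\,TNh(1+30L/\alpha)\le TN^2$. Thus $\log r_*\le2\log T+3J\le T$, because $T\ge3600h^2$. ∎

**Stationarity.** The two lemmas give
$$\sum_a(r_a-1-\log r_a)\le3T.$$
Every summand is nonnegative, so the bound also holds for the sum over any one level. Each level has at least $T$ blocks, and $r-1-\log r\ge r/2-\log2$. The average of $r_a$ over each level is therefore less than $9$. For a uniformly random block $a$ of any fixed level, it follows that
$$\eta\,\mathbb E\|G_a\|\le\mathbb E\|Z_a\|+\mathbb E\|Z_a'\|\le4\sigma\sqrt d.\tag{4}$$

Let $P$ be the random phase used for the output. The vectors $g_t-\nabla\mathcal L(w_t)$ are martingale differences with second moment at most $L^2$. By (4) and (2),
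$$\mathbb E\Big\|\frac1N\sum_{t\in P}\nabla\mathcal L(w_t)\Big\|\le\frac{4\sigma\sqrt d}{\eta N}+\frac L{\sqrt N}\le\frac{5\alpha}{30}.$$

Now let $t$ be uniform in $[TN]$, and let $a$ be its block of level $j<J$. Then $a^-$ is uniform in that level. So (4) gives $\mathbb E\|p_t\|\le(h+4J^2)\sigma\sqrt d\le4h^2\sigma\sqrt d$, and
$$\mathbb E\sum_{t\in P}\|w_t-w_{t-1}\|\le4h^2N\sigma\sqrt d=\frac{4\gamma}{30}.$$
By Markov's inequality, with probability at least $1-9/30>2/3$, the phase has path length at most $\gamma$ and its average gradient has norm at most $\alpha$. Its last iterate is then $(\gamma,\alpha)$-stationary.

**Privacy.** The iterates are functions of $w_0$, the step lengths and the messages. Fix $w_0$, the step lengths and all earlier messages. Changing the loss used at time $t$ affects the mean of $Y_a$ only if $a$ is a right half with $t\in a^-$. There are at most $J$ such blocks, and each mean moves by at most $2J\eta L$. By (P1), the sequence of iterates is $\rho_J$-zCDP with respect to the sampled losses, where
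$$\rho_J=\frac{2J^3\eta^2L^2}{\sigma^2}=\frac{1800\,J^3dL^2}{N^2\alpha^2}.$$

**Completing the proofs.** For Theorem 1, take the least $J$ satisfying (2) and $\rho_J\le\rho$. Then $N=\tilde O(L^2/\alpha^2+L\sqrt{d/\rho}/\alpha)$, and the algorithm uses $TN$ samples.

For Theorem 2, put $\delta_0=\delta/(100T)$ and $\epsilon_0=3\sqrt{\rho_J\log(1/\delta_0)}$. Take the least $J$ satisfying (2) and $\epsilon_0\le1$. Then $N=\tilde O(L^2/\alpha^2+L\sqrt d/\alpha)$, which gives the running time.

A phase depends on earlier phases only through its starting point, and it is $(\epsilon_0,\delta_0)$-DP in its $N$ samples. If $n\ge2N$, then by (P2) it is $(\epsilon_1,41\delta_0)$-DP in the dataset, where
$$\epsilon_1=6\epsilon_0N/n=\tilde O\big(L\sqrt d/(n\alpha)\big).$$
By (P3) with $\delta'=\delta/2$, the whole run is $(\epsilon,\delta)$-DP once $\epsilon_1\sqrt{T\log(2/\delta)}\le c\epsilon$. Both conditions on $n$ hold above a threshold $n_0$ of the stated size. ∎

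## 4 Non-convex optimization with private optimizers

We now let the optimizer see exact values and gradients, and require only its output to be private. Symbols introduced in Section 3 are reused with new meanings.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\Lambda=\log(ndL/\alpha)$, $d\ge C$, $n\ge L^2/\alpha^2$, and*
$$C\log^2d\ \le\ \frac\Delta{\gamma\alpha}\ \le\ \min\Big\{\frac{L^2}{\alpha^2},\ \frac d{C\Lambda\log^3d}\Big\}.$$
*If $\epsilon\le\Lambda$ and $\delta\le1/(100n)$, then every accurate $(\epsilon,\delta)$-DP optimizer for the empirical problem has running time*
$$\Omega\Big(\frac{\Delta L^2}{\gamma\alpha^3\log^4d}+\frac{\Delta L\sqrt d}{\gamma\alpha^2\sqrt\Lambda\,\log^{11/2}d}\Big).$$

The bound transfers to the population problem when $\epsilon\le1$ and $\delta\le10^{-4}/n$. Run the population optimizer on $n$ draws from a dataset of size $2n$, and apply (P2).

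### 4.1 The geometry of one stage

Set $R=\log d$, $D=\lfloor d/2\rfloor-2$ and $\lambda=10^{-5}$. For a small constant $c_0$ and a large constant $C_1$, set
$$k=\lfloor c_0d/R\rfloor,\qquad\sigma=c_0/R^2,\qquad\tau=C_1\sigma\sqrt{\Lambda/k},\qquad m=\lfloor\sigma^2/(256\tau)\rfloor.$$
The constant $C$ of Theorem 3 is chosen last. Its hypotheses then ensure $m\ge1$, $k\tau\ge C_1\Lambda$ and $\tau\ge12/d$.

Write $\psi(v)=\sqrt{1+\|v\|^2}$. Let $\mathsf s_{a,b}(r)=3u^2-2u^3$, where $u$ is $(r-a)/(b-a)$ clipped to $[0,1]$. This function rises from $0$ at $a$ to $1$ at $b$.

**Hyperbolic space.** On $\mathbb R^{k+2}$, let $[x,y]=x_0y_0-\sum_{j=1}^{k+1}x_jy_j$. Hyperbolic space is
$$\mathbb H=\{y:[y,y]=1,\ y_0>0\},\qquad\cosh\mathsf d(x,y)=[x,y].$$
Let $o=(1,0,\dots,0)$ and $\mathbb H_0=\{y\in\mathbb H:y_{k+1}=0\}$. We use the following standard facts.

- The distance to a fixed point is convex along geodesics.
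- The height $\mathsf h(y)=\operatorname{arsinh}y_{k+1}$ satisfies $|\mathsf h'|,|\mathsf h''|\le1$ along unit speed geodesics. At every point, some direction has $\mathsf h'=1$.
- The Klein coordinates $K(y)=(y_1,\dots,y_{k+1})/y_0$ have norm $\tanh\mathsf d(o,y)$. Along unit speed geodesics, $\|K'\|\le1/\cosh\mathsf d(o,y)$.

Call a smooth map $\Phi:\mathbb H\to\mathbb R^D$ *good* if, within the ball of radius $R+3$ about $o$,
$$\|\Phi\|\le2,\qquad\|\Phi'\|\le2,\qquad\|\Phi''\|\le3,\qquad\|\Phi(x)-\Phi(y)\|\ge\tfrac18\min\{1,\mathsf d(x,y)\}.$$
Derivatives are again taken along unit speed geodesics. Lemmas 3, 4 and 5 are proved in Appendix A.

**Lemma 3.** *There is a random smooth map $\Phi$ whose law is invariant under the isometries of $\mathbb H$ and which is good with probability at least $1-2e^{-k}$.*

**The funnel.** Define $\Psi(s,y)=(10s,\mathsf h(y),\Phi(y))\in\mathbb R^{D+2}$. For $x\in\mathbb H_0$, let
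$$M_x=\{\Psi(s,y):\mathsf d(x,y)\le s\le R\},\qquad a_x=\Psi(0,x).$$
The *rim* consists of the points $\Psi(R,y)$ with $\mathsf d(o,y)=R$.

Suppose $\Phi$ is good, $\mathsf d(o,y)=R$ and $\mathsf d(o,y')\le R+3$. Then
$$\|\Psi(R,y)-\Psi(R,y')\|\le10\lambda\quad\Longrightarrow\quad\|K(y)-K(y')\|\le\tau/2.\tag{5}$$
Indeed, the left side forces $\mathsf d(y,y')\le1$, and $1/\cosh(R-1)\le6/d$.

With $\chi=\mathsf s_{\lambda,2\lambda}(\operatorname{dist}(z,M_x))$, define
$$f_x(z)=\chi\cdot(\|z-a_x\|+1)-(1-\chi)\,z_2.$$
Away from $M_x$, this function slopes toward the apex $a_x$. Near $M_x$, it decreases as the height coordinate $z_2$ increases.

**Lemma 4.** *Let $\Phi$ be good, and let $x\in\mathbb H_0$ satisfy $\mathsf d(o,x)\le\lambda/6$.*

1. *The function $f_x-\psi$, its gradient, and the Lipschitz constant of its gradient are all bounded by $O(R)$.*
2. *We have $\|\nabla f_o(z)\|\ge0.08$ unless $z$ is within $2\lambda$ of the rim.*
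3. *Everywhere, $\|\nabla f_x-\nabla f_o\|=O(R\sqrt{\mathsf d(o,x)})$.*

**Lemma 5.** *To each closed set $E\subseteq\mathbb R^{D+2}$ one can assign a function $\Gamma_E:\mathbb R^{D+2}\to[0,1]$ whose gradient is $O(1)$-bounded and $O(1)$-Lipschitz. It equals $1$ within distance $2\lambda$ of $E$ and $0$ beyond distance $3\lambda$. Near a point $z$, it depends only on the points of $E$ within $5\lambda$ of $z$.*

**Fingerprinting.** For $\theta\in\mathbb H_0$, let $P^\beta_\theta$ be the law on $\mathbb H_0$ with density proportional to $e^{-\beta[x,\theta]}$ with respect to hyperbolic volume. It is rotation invariant about $\theta$. If $r_0=\sqrt{k/\beta}\le1$, then the radius $r=\mathsf d(x,\theta)$ satisfies
$$\Pr[r\le r_0/4]\le e^{-k/4},\qquad\Pr[r\ge4r_0]\le e^{-k}.\tag{6}$$
To verify this, note that the density of $r$ has logarithmic derivative $(k-1)\coth r-\beta\sinh r$. This is at least $k/r_0$ for $r\le r_0/2$, and at most $-k/r_0$ for $r\ge3r_0$. Translating the two tails inward by $r_0/4$ and $r_0$, respectively, gives (6).

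From now on $\beta=k/\sigma^2$.

**Lemma 6.** *Let $1\le m'\le m$. Draw $\Phi$ as in Lemma 3 and $x_1,\dots,x_{m'}\sim P_o^\beta$, all independently. Let $z$ be computed from the sets $M_{x_1},\dots,M_{x_{m'}}$ and independent randomness. Then the following hold simultaneously with probability at most $2e^{-k\tau/2}$:*

- *$\Phi$ is good, and $\mathsf d(o,x_i)\le1$ for all $i$;*
- *$z$ is within $5\lambda$ of a rim point $\Psi(R,y)$ with $\langle K(y),K(x_i)\rangle\le\tau$ for all $i$.*

*Proof.* Define the score
$$S_\theta(y,x)=1-\frac{[y,x]}{[y,\theta][\theta,x]}.$$
It is invariant under isometries, and $S_o(y,x)=\langle K(y),K(x)\rangle$.

We first change coordinates. Let $g$ be an isometry that preserves the last coordinate and exchanges $o$ and $x_1$. Apply $g$ to every point, including the center $o$, and replace $\Phi$ by $\Phi\circ g^{-1}$. The sets $M_{x_i}$ do not change.

In the new coordinates, $x_1=o$ and the center is a point $\theta\sim P_o^\beta$. Given $\theta$, the other $x_i$ are independent with law $P_\theta^\beta$. By invariance of its law, the new $\Phi$ is independent of all these points. Goodness and the rim now refer to the center $\theta$.

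Let $\hat y$ minimize $\|z-\Psi(R,\cdot)\|$ over the ball of radius $R+1$ about $x_1$. Given the $x_i$, the point $\hat y$ is independent of $\theta$.

Write $\sum_ix_i=W\bar x$ with $\bar x\in\mathbb H_0$. Then $W\ge1$. On the event in the lemma, we also have $W\le\sum_i[x_i,\theta]\le2m$. Condition on $\hat y$ and on points $x_i$ with $W\le2m$. By Bayes' rule, the density of $\theta$ is proportional to $\exp(-\beta\sum_i[x_i,\theta])$. That is, $\theta\sim P^{\beta W}_{\bar x}$.

Put $u=\tanh\mathsf d(\bar x,\theta)$. By (6), except with probability $e^{-k/4}$,
$$u^2\ge\sigma^2/(64m)\ge4\tau.$$
Given $u$, the score $S_{\bar x}(\hat y,\theta)$ is the inner product of a fixed vector of norm at most $1$ with a uniformly random vector of length $u$ in $\mathbb R^k$. By (1), it is at most $u^2/2$, except with probability $e^{-ku^2/8}\le e^{-k\tau/2}$.

The definition of the score gives the identity
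$$\big(1-S_\theta(\hat y,\bar x)\big)\big(1-S_{\bar x}(\hat y,\theta)\big)=[\theta,\bar x]^{-2}=1-u^2.$$
Outside the two exceptional events, we therefore have $S_\theta(\hat y,\bar x)\ge u^2/2\ge2\tau$. This score is the average of the scores $S_\theta(\hat y,x_i)$ with weights proportional to $[\theta,x_i]$. Hence some $i$ has $S_\theta(\hat y,x_i)\ge2\tau$.

If the event in the lemma held, the choice of $\hat y$ would give $\|\Psi(R,y)-\Psi(R,\hat y)\|\le10\lambda$. Then (5) would give $S_\theta(y,x_i)>\tau$, a contradiction. ∎

### 4.2 Proof of Theorem 3

**Hard problem instance.** For a small constant $c_1$, let
$$T=\Big\lfloor\frac{c_1\Delta}{\gamma\alpha R^2}\Big\rfloor,\qquad\kappa=\frac{c_1L}{\alpha R},\qquad n'=\lceil n/\kappa\rceil,\qquad b=\lceil C_1\Lambda\rceil.$$
The hypotheses give $T\ge1$, $1\le\kappa\le\sqrt n$ and $Tb\le d/2$. Write $w=(z,v_1,\dots,v_T)$ with $z\in\mathbb R^{D+2}$ and $v_t\in\mathbb R^b$, ignoring unused coordinates. Independently for each stage $t\in[T]$, draw:

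- a map $\Phi_t$ as in Lemma 3, which defines $\Psi_t$ and the functions $f_{t,x}$;
- a uniformly random set $I_t\subseteq[n]$ of size $n'$, and independent points $x_{t,i}\sim P^\beta_o$ for $i\in I_t$;
- a uniformly random unit vector $u_t\in\mathbb R^b$, called the *key*;
- independent vectors $\zeta_{t,i}\sim\mathcal N(0,I/b)$ for $i\in[n]$.

Put $u_{t,i}=u_t+\kappa(\zeta_{t,i}-\frac1n\sum_j\zeta_{t,j})$, so that these vectors average to $u_t$. The *exit* of stage $t$ is
$$E_t=\{\Psi_t(R,y):\ \mathsf d(o,y)=R,\ \ \langle K(y),K(x_{t,i})\rangle\le\tau\text{ for all }i\in I_t\}.$$

Let $r_t=\|v_t-u_t\|$, and define
$$\Sigma_t=\sum_{t'<t}\mathsf s_{0.2,0.3}(r_{t'}),\qquad\pi_t=\mathsf s_{0.3,0.4}(r_t)\big(1-\mathsf s_{0,1/2}(\Sigma_t)\big).$$
The function $\pi_t$ is supported on $U_t=\{r_t\ge0.3,\ \Sigma_t\le1/2\}$. These closed sets are pairwise disjoint. For a small constant $\mu$ and a large constant $C_2$, set
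$$A_{t,i}=\frac n{n'}\mathbf 1[i\in I_t]\,\big(f_{t,x_{t,i}}(z)-\psi(z)\big)-2\mu\,\Gamma_{E_t}(z)\frac{\langle u_{t,i},v_t\rangle}{\psi(v_t)},$$
$$F_i(w)=\psi(z)+\sum_{t=1}^T\Big(\mu\psi(v_t)+C_2R\,\mathsf s_{0.1,0.5}(r_t)+\pi_tA_{t,i}\Big),\qquad F=\frac1n\sum_iF_i.$$

Let $\mathcal G$ be the event that every $\Phi_t$ is good, every $\mathsf d(o,x_{t,i})$ is at most $4\sigma$, and every $\|\zeta_{t,i}\|$ is at most $2$. Lemma 3, (6) and Gaussian concentration give $\Pr[\mathcal G]\ge0.99$. To define runs outside $\mathcal G$, let undefined gradients be zero and extend the optimizer arbitrarily to invalid transcripts.

**Regularity and scaling.** Assume $\mathcal G$. Each cutoff satisfies $(\mathsf s')^2=O(\mathsf s)$, so $\|\nabla\Sigma_t\|=O(1)$ on $U_t$. The Hessian of $\Sigma_t$ is block diagonal and bounded almost everywhere. Thus $\nabla\pi_t$ is $O(1)$-bounded and $O(1)$-Lipschitz.

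By Lemmas 4 and 5, the average $\frac1n\sum_iA_{t,i}$, its gradient, and the Lipschitz constant of its gradient are $O(R)$. For an individual $A_{t,i}$ the bounds are $O(R\kappa)$. Since the sets $U_t$ are disjoint, there is a constant $C_3$ such that
$$\operatorname{Lip}(\nabla F)\le C_3R,\qquad\operatorname{Lip}(F_i)\le C_3R(\sqrt T+\kappa),\qquad F(0)-\inf F\le C_3RT.$$
Because $\kappa\le n$, we may choose $C_3$ so that these bounds also hold after any one $F_i$ is replaced by zero.

Put $\alpha_0=\mu/40$ and $\gamma_0=\alpha_0/(C_3R)$, and take
$$\ell_i(w)=\frac{\alpha\gamma}{\alpha_0\gamma_0}F_i(\gamma_0w/\gamma).$$
For small $c_1$, this dataset and the neighbors just described are valid. This step uses $\Delta/(\gamma\alpha)\le L^2/\alpha^2$. Every $(\gamma,\alpha)$-stationary point of $\mathcal L$ rescales to a point with $\|\nabla F\|\le2\alpha_0=\mu/20$. We work with the unscaled functions from here on.

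**Describing the stationary points.** Say that $w$ *accuses* $i$ if, for some $t$ with $i\in I_t$, the component $z$ is within $5\lambda$ of a rim point $\Psi_t(R,y)$ with $\langle K(y),K(x_{t,i})\rangle>\tau$. Say that $w$ *finds key $t$* if $r_t\le1/2$.

**Lemma 7.** *On $\mathcal G$, a point with $\|\nabla F(w)\|\le\mu/20$ either accuses some record or finds every key.*

*Proof.* If $r_t\in[0.2,0.4]$, then the term $C_2R\,\mathsf s_{0.1,0.5}(r_t)$ has gradient of norm at least $2C_2R$. The rest of $\nabla_{v_t}F$ is $O(R)$, with a constant independent of $C_2$. So for large $C_2$, no $r_t$ lies in this interval.

Suppose some key is not found, and let $t$ be the first index with $r_t>0.4$. Near $w$ we have $\pi_t=1$, and all other $\pi_{t'}$ vanish. By Lemma 4(3),
$$\|\nabla_zF-\nabla f_{t,o}\|=O(R\sqrt\sigma+\mu)\le0.04$$
for small $c_0$ and $\mu$. By Lemma 4(2), $z$ is within $2\lambda$ of a rim point of stage $t$. If that point is outside $E_t$, then $w$ accuses a record.

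Otherwise $\Gamma_{E_t}(z)=1$. The function $G(v)=\psi(v)-2\langle u_t,v\rangle/\psi(v)$ has gradient
$$\nabla G(v)=\frac{2(v-u_t)}{\psi(v)}-\frac{\|v-u_t\|^2\,v}{\psi(v)^3}.$$
Since $\langle v,v-u_t\rangle\le\frac32\psi(v)^2$, its derivative at $v_t$ in the direction $(v_t-u_t)/r_t$ is at least
$$\frac{r_t}{2\psi(v_t)}\ge\frac{r_t}{2(r_t+\sqrt2)}>0.1.$$
The term $\mathsf s_{0.1,0.5}(r_t)$ is nondecreasing in that direction. Hence $\|\nabla F(w)\|>\mu/10$, a contradiction. ∎

Set
$$q=\big\lfloor\max\{\kappa^2,\kappa m\}/100\big\rfloor,\qquad Q=T(q+1)/2\le e^{3\Lambda}.$$
Suppose, for a contradiction, that an accurate $(\epsilon,\delta)$-DP optimizer has running time at most $Q/20$. The *points* of a run are its query points followed by its output.

**Bounding accusations.**

**Lemma 8.** *The probability that $\mathcal G$ holds and the output accuses some record is at most $0.05$.*

*Proof.* Fix $i$. Let $S^i$ be the dataset with $F_i$ replaced by zero. Let $\tilde S^i$ be obtained from $S^i$ by also dropping the constraint for $i$ from every exit. By the locality in Lemma 5, runs on $S^i$ and $\tilde S^i$ with the same coins agree up to and including the first point that accuses $i$.

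Given the maps $\Phi_t$ and the sets $I_t$, the run on $\tilde S^i$ is independent of the points $x_{t,i}$. Consider one point of this run and one stage $t$ with $i\in I_t$. Choose a rim point $\Psi_t(R,y^*)$ within $5\lambda$ of its $z$ component, if there is one. By (5), an accusation through stage $t$ on $\mathcal G$ requires
$$\langle K(y^*),K(x_{t,i})\rangle>\tau/2,\qquad\|K(x_{t,i})\|\le4\sigma.$$
By (1), this has probability at most $\exp(-k\tau^2/(128\sigma^2))=e^{-C_1^2\Lambda/128}$.

On $\mathcal G$, the run on $S^i$ makes more than $Q'=100ne^\epsilon Q$ queries with probability at most $1/(100ne^\epsilon)$. Apply DP to each realization in $\mathcal G$, average, and sum over $i$. The probability in the lemma is at most
$$n\delta+ne^\epsilon\Big(\frac1{100ne^\epsilon}+(Q'+1)Te^{-C_1^2\Lambda/128}\Big),$$
which is at most $0.05$ for large $C_1$. ∎

**Bounding progress through a stage.** Charge a query to stage $t$ if it lies in $U_t$. Each query is charged to at most one stage. Call stage $t$ *cheap* if one of the first $Q+1$ points finds key $t$, and at most $q$ earlier queries were charged to $t$.

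**Lemma 9.** *For each $t$, the probability that $\mathcal G$ holds and stage $t$ is cheap is at most $0.05$.*

*Proof.* Condition on all other stages. Until key $t$ is found, all three cutoffs of $r_t$ equal $1$ near every query. Consider the simulated run that answers queries, and charges them, as if $r_t>1/2$ always held. Stop it after $Q+1$ points, or just before answering a $(q+1)$st query charged to $t$.

In this run, uncharged queries reveal nothing about stage $t$, and a charged query to record $i$ can be answered from $A_{t,i}$. It suffices to bound the probability that $\mathcal G$ holds and this run finds key $t$. By (1), any point that is independent of $u_t$ finds the key with probability at most $e^{-3b/8}$.

*Case 1: $q\le\kappa^2/100$.* Condition also on $\Phi_t$, $I_t$ and the points $x_{t,i}$. The run reads at most $q$ of the vectors $u_{t,i}$. By exchangeability, we may supply $u_{t,1},\dots,u_{t,q}$ in this order.

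Given $u_t$, these vectors are jointly Gaussian, each with mean $u_t$, and their covariance is
$$\frac{\kappa^2}b\Big(I_q-\frac1n\mathbf 1\mathbf 1^\top\Big)\otimes I_b.$$
Their likelihood ratio against the centered Gaussian with this covariance has second moment
$$\exp\Big(\frac{bq}{\kappa^2(1-q/n)}\Big)\le e^{b/50}.$$
Under the centered law, the run is independent of $u_t$. By Cauchy–Schwarz, the key is found with probability at most $\big((Q+1)e^{-3b/8+b/50}\big)^{1/2}\le0.05$.

*Case 2: $q\le\kappa m/100$.* Modify the simulation further by replacing $\Gamma_{E_t}$ with zero. This changes nothing until a charged query has $z$ within $3\lambda$ of $E_t$. The modified run is independent of $u_t$, so it finds the key with probability at most $(Q+1)e^{-3b/8}$.

We generate the stage lazily. Each new index in a charged query receives the next entry of a randomly ordered list of $n'$ ones and $n-n'$ zeros. This entry decides whether the index belongs to $I_t$. Each new member of $I_t$ receives the next of $n'$ independent points drawn from $P^\beta_o$. By exchangeability this gives the correct law. The exit $E_t$ does not depend on how the points are assigned to indices.

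The expected number of members of $I_t$ that the run meets is at most $qn'/n\le2q/\kappa\le m/50$. So it meets more than $m$ of them with probability at most $0.02$. Until that happens, its queries can be computed from the sets $M_x$ of the first $\min\{m,n'\}$ points and independent randomness.

By Lemma 6, the probability that $\mathcal G$ holds and one of these charged queries is within $3\lambda$ of $E_t$ is at most $2qe^{-k\tau/2}$. For large $C_1$, the three probabilities sum to at most $0.05$. ∎

**Completing the proof of Theorem 3.** With probability at least $0.99(2/3-1/20)>0.6$, the event $\mathcal G$ holds, the output is stationary, and at most $Q$ queries are made. By Lemmas 7 and 8, with probability more than $0.55$ all of this holds and the output finds every key.

In such a run, at most $Q/(q+1)=T/2$ stages are charged more than $q$ queries. So at least $T/2$ stages are cheap. By Lemma 9 and Markov's inequality, this occurs together with $\mathcal G$ with probability at most $0.1$, a contradiction.

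The running time therefore exceeds $Q/20=\Omega(T(\kappa^2+\kappa m))$. Substituting $m=\Omega\big(\sqrt{d/\Lambda}\,/R^{5/2}\big)$ proves the theorem. ∎

## References

- [ABG+23] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML 2023.
- [ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- [BFGM25] J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. ITCS 2025.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
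- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CB22] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT 2022.
- [CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- [CMO23] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DKPR87] S. Duane, A. Kennedy, B. Pendleton, D. Roweth. Hybrid Monte Carlo. Phys. Lett. B, 1987.
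- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [Fed59] H. Federer. Curvature measures. Trans. AMS, 1959.
- [Gol77] A. Goldstein. Optimization of Lipschitz continuous functions. Math. Program., 1977.
- [HM21] L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS 2021.
- [HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
- [Jar97] C. Jarzynski. Nonequilibrium equality for free energy differences. Phys. Rev. Lett., 1997.
- [KLT25] G. Kornowski, D. Liu, K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. ICML 2025.
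- [KMS+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
- [Kor26] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
- [LL86] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
- [LMPV17] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.
- [MN25] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- [Vav93] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.
- [ZC24] Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML 2024.
- [ZLJ+20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML 2020.
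- [ZTC24] Q. Zhang, H. Tran, A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. ICLR 2024.

## A Supplement to Section 4

### A.1 Proof of Lemma 3 (invariant embedding)

The Hilbert space valued map $\varphi(y)=y_0^{-1}(K(y)^{\otimes j})_{j\ge0}$ satisfies
$$\langle\varphi(x),\varphi(y)\rangle=1/[x,y]=\operatorname{sech}\mathsf d(x,y).$$
Let $\Phi=D^{-1/2}G\varphi$, where $G$ has $D$ rows of independent standard Gaussians. This Gaussian field has a smooth covariance that is invariant under isometries. It therefore has a smooth version with an invariant law.

Let $S$ consist of all vectors $\varphi(y)$, $\varphi'$, $\varphi''$ and $\varphi(x)-\varphi(y)$ arising in the ball of radius $R+3$. Since $\operatorname{sech}s=1-s^2/2+5s^4/24-\cdots$, their norms are $1$, $1$, $\sqrt5$ and $\sqrt{2-2\operatorname{sech}\mathsf d(x,y)}$, respectively.

Each family is parametrized by two points, or by a point and a unit tangent vector. These parameters lie in a Euclidean ball of radius $e^{O(R)}$ in $\mathbb R^{2k+4}$. Inner products within a family are found by differentiating $1/[x,y]$ along geodesics. They are fixed polynomials in Lorentz products of the parameters and in the reciprocals $1/[x,y]\le1$.

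Hence squared distances within a family are at most $e^{O(R)}$ times the distance between parameters. So $S$ has an $\varepsilon$-net of size $(e^{O(R)}/\varepsilon)^{O(k)}$. By Dudley's inequality, its Gaussian width $w(S)$ is $O(\sqrt{kR})$.

The matrix deviation inequality [LMPV17] states that, with probability at least $1-2e^{-s^2}$,
$$\sup_{u\in S}\big|\|Gu\|-\sqrt D\|u\|\big|\le C\big(w(S)+s\sup_{u\in S}\|u\|\big).$$
It applies here by passing to finite subsets and using continuity. Take $s=\sqrt k$ and $c_0$ small. Then $D^{-1/2}G$ changes the norm of every vector in $S$ by at most $0.01$.

This gives the three upper bounds in the definition of goodness, as well as $\|\Phi'\|\ge1/2$. If $\mathsf d=\mathsf d(x,y)\le1/4$, Taylor's theorem gives
$$\|\Phi(x)-\Phi(y)\|\ge\mathsf d/2-3\mathsf d^2/2\ge\mathsf d/8.$$
Otherwise this distance is at least $\sqrt{2-2\operatorname{sech}(1/4)}-0.01>1/8$. ∎

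### A.2 Proof of Lemma 4 (the funnel)

**Nearest points.** We first show that $M_x$ has positive reach in the sense of [Fed59]. The set $\{(s,y):\mathsf d(x,y)\le s\le R\}$ is geodesically convex in $\mathbb R\times\mathbb H$.

Let $p=\Psi(s,y)$ be a point of $M_x$ nearest to $z$, and let $p'=\Psi(s',y')\in M_x$. The image of the geodesic between them, parametrized by $[0,1]$, stays in $M_x$ and has acceleration at most $4\mathsf d(y,y')^2$. Its initial velocity $V$ therefore satisfies
$$\langle z-p,V\rangle\le0,\qquad\|p'-p-V\|\le2\mathsf d(y,y')^2.$$
If $\mathsf d(y,y')\le1$, goodness now gives
$$\langle z-p,p'-p\rangle\le128\,\|z-p\|\,\|p'-p\|^2.\tag{7}$$
If $\mathsf d(y,y')>1$, then $\|p'-p\|\ge1/8$, and (7) follows from Cauchy–Schwarz.

When $\|z-p\|\le1/512$, inequality (7) implies
$$\|z-p'\|^2\ge\|z-p\|^2+\tfrac12\|p'-p\|^2.\tag{8}$$
So the nearest point is unique in this neighborhood of $M_x$. Adding (7) for two points and their projections shows that the projection is $2$-Lipschitz there. In this neighborhood and off $M_x$, the distance function has gradient $\nu=(z-p)/\|z-p\|$.

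Write $e=(z-a_x)/\|z-a_x\|$, let $e_2$ be the second coordinate vector, and let $\chi'=\mathsf s'_{\lambda,2\lambda}(\operatorname{dist}(z,M_x))\ge0$. Then
$$\nabla f_x=\chi e-(1-\chi)e_2+\chi'B\nu,\qquad B=\|z-a_x\|+z_2+1.\tag{9}$$
We have $B\ge1$, because the second coordinate of $a_x$ is zero.

**Part 1.** Beyond distance $2\lambda$ from $M_x$, we have $f_x=\|z-a_x\|+1$ with $\|a_x\|\le2$. Within that distance, $\|z\|$ and $B$ are $O(R)$. The vectors $e$ and $\nu$ are locally $O(1)$-Lipschitz wherever their coefficients in (9) are nonzero. The three bounds follow.

**Part 2.** Take $x=o$. Beyond distance $2\lambda$ from $M_o$, the gradient has norm $1$. Otherwise let $p=\Psi(s,y)$ be the nearest point, and consider three cases.

*If $0.01\le\chi\le0.99$,* then $\chi'\ge2$, so (9) has norm at least $1$.

*If $\chi>0.99$,* it suffices to find a unit vector $V$ with $\langle V,\nu\rangle\le0$ and $\langle V,e\rangle\le-1/2$. When $\|p-a_o\|^2\le\lambda/128$, inequality (7) and $\|z-p\|\ge\lambda$ give $\langle z-p,z-a_o\rangle\ge0$. Thus $V=-e$ works.

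Otherwise $\|p-a_o\|\ge20\lambda$. Let $V$ be the initial direction of the image of the geodesic from $(s,y)$ to $(0,o)$, so that $\langle V,\nu\rangle\le0$. Along this curve, the first coordinate has speed $10s$ and the others have total speed at most $3s$. Hence both $-V$ and $p-a_o$ are within angle $\arctan0.3$ of the first axis. Also, $e$ is within angle $\arcsin0.1$ of $p-a_o$. The angle between $-V$ and $e$ is therefore less than $60^\circ$.

*If $\chi<0.01$ and $p$ is not on the rim,* then $\mathsf d(o,y)<R$. Move $y$ at unit speed in a direction with $\mathsf h'=1$. Increase $s$ at unit speed if $s<R$, and otherwise keep it fixed. The resulting curve stays in $M_o$ for a short time. Its velocity $V$ satisfies $V_2=1$, $\|V\|\le11$ and $\langle V,z-p\rangle\le0$. By (9),
$$\langle\nabla f_o,V\rangle\le0.11-0.99=-0.88,$$
and hence $\|\nabla f_o\|\ge0.08$.

**Part 3.** Let $\varepsilon=\mathsf d(o,x)$. The sets $M_x$ and $M_o$ are within Hausdorff distance $3\varepsilon$, and $\|a_x-a_o\|\le2\varepsilon$. So $\chi$, $\chi'$ and $B$ change by $O(\varepsilon)$ when $o$ is replaced by $x$. The same holds for $e$ wherever either value of $\chi$ is nonzero.

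Where either value of $\chi'$ is nonzero, both distances lie in $[\lambda/2,3\lambda]$. Let $p$ and $p_x$ be the projections of $z$ onto $M_o$ and $M_x$. Choose $p'\in M_o$ within $3\varepsilon$ of $p_x$. Then $\|z-p'\|\le\|z-p\|+6\varepsilon$, so (8) gives $\|p-p_x\|=O(\sqrt\varepsilon)$. Thus $\nu$ changes by $O(\sqrt\varepsilon)$, and (9) proves the claim. ∎

### A.3 Proof of Lemma 5 (smooth indicator)

We use the regularization of Lasry and Lions [LL86]. If $E$ is empty, take $\Gamma_E=0$. Otherwise let $X$ be the closed $2\lambda$-neighborhood of $E$, and put
$$u(z)=\tfrac12\min\{\operatorname{dist}(z,X),\lambda\}^2,\qquad\bar u(z)=\sup_{z'}\{u(z')-\|z'-z\|^2\},\qquad\Gamma_E=1-2\bar u/\lambda^2.$$
We have $u\le\bar u\le\lambda^2/2$, and $\bar u=0$ on $X$. This gives the stated values of $\Gamma_E$. Only points $z'$ within $\lambda$ of $z$ matter in the supremum, and $u(z')$ depends only on the points of $E$ within $3\lambda$ of $z'$. This gives locality.

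The function $\bar u(z)+\|z\|^2$ is a supremum of affine functions, so it is convex. The function $u(z')-\frac12\|z'\|^2$ is an infimum of concave functions, so it is concave. Therefore
$$\bar u(z)-\|z\|^2=\sup_{z'}\Big\{u(z')-\tfrac12\|z'\|^2-\tfrac12\|z'-2z\|^2\Big\}$$
is a partial supremum of a jointly concave function, and is concave. These two properties imply that $\bar u$ has a $2$-Lipschitz gradient. Since $\bar u$ is bounded by an absolute constant, so is its gradient. ∎
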